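# On the Role of Confidence in Regularizations for DNN Robustness: An Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—In binary classification with rectified linear networks, the Jacobian, cross-Lipschitz, curvature and input-gradient regularizers differ essentially by a scalar weight that depends on the prediction confidence. We ask which weights make the minimizer of the regularized population loss robust, and answer for all smooth positive weights, with Gaussian inputs and noisy labels. If the weight is unchanged when the label is flipped, the guaranteed robustness radius is independent of the input dimension $n$. For every other weight, the worst-case radius is $e^{-\Theta(n)}$ once the noise floor is small. Input-gradient regularization is of the second kind. There are Gaussian problems on which all of its sufficiently near-optimal networks are accurate, yet are confidently fooled on most inputs by adding or subtracting one exponentially small vector. The matching guarantee follows from an entropy estimate for diffusions with measurable coefficients.

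**Index Terms**—Deep neural networks, adversarial robustness, regularizations, prediction confidence, homogenization

## 1 Introduction

Deep neural networks (DNNs) can be misled by small changes to their inputs [1], even by a single change shared among inputs [2]. An inexpensive defense is to penalize a derivative of the model at the data. Common choices are the input-gradient of the loss [3], [4], the Jacobian [5], a cross-Lipschitz functional [6], and the curvature of the loss [7].

Guo et al. [8] showed that, for binary ReLU networks, these four penalties are built from nearly the same quantity. What separates them is how they weight it by the predicted probability of the true label. Their analysis leaves open which weighting is preferable. Their experiments favor curvature, which they relate to the slope of its weight at confident predictions.

Existing theory does not settle the matter. The guarantees in [6], [9] assume derivative bounds on a whole neighborhood, whereas a regularizer only controls an average. Input-gradient penalties agree with adversarial training to first order [10], and Roth et al. [11] argue that such one-step methods are insufficient, but neither statement describes the minimizer. Optimal classifiers have been studied under a hard Lipschitz constraint [12] and under adversarial training [13]. The input-gradient penalty has also been analyzed as a poisoning defense in kernel regression [14]. We know of no earlier result that separates the confidence weights by the robustness of their minimizers.

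We show that, in the worst case, the deciding property of a weight is its symmetry. Our contributions are:

- For every asymmetric weight, we construct Gaussian problems on which all sufficiently near-optimal networks admit a universal perturbation of norm $O(e^{-cn})$.
- We prove a matching guarantee $e^{-Cn}$ for every weight and every Gaussian input law.
- We contrast both with a dimension-free bound for symmetric weights, which follows from a standard semigroup estimate.

## 2 Confidence-Weighted Regularizations

### 2.1 Regularizers and Notations

Let $y\in\{\pm1\}$ be the label of $x\in\mathbb R^n$, and let $f(x)$ be the difference of the two logits. The predicted probability is $p(x)_y=\sigma(yf(x))$, where $\sigma(u)=1/(1+e^{-u})$. We write $|\cdot|$ for the Euclidean norm and $\nu=|\nabla f(x)|$. We study regularizers
$$\lambda\, w(p(x)_y)\,\nu^2,\qquad \lambda>0,$$
in which the *weight* $w:(0,1)\to(0,\infty)$ is smooth. We call $w$ *symmetric* if $w(p)=w(1-p)$ for all $p$. The expressions in [8] give:

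| Regularizer | $w(p)$ | Symmetric |
|---|---|---|
| Cross-Lipschitz, Jacobian | $1/2$ | yes |
| Curvature | $p(1-p)$ | yes |
| Input-gradient | $(1-p)^2$ | no |

For the first row, the squared Frobenius norm of the Jacobian is at least $\nu^2/2$. Equality holds after centering the last layer, which leaves $f$ unchanged.

### 2.2 The Population Problem

Fix $\alpha\in(0,1/2)$. A distribution of $(x,y)$ is *admissible* if $x$ has a nondegenerate Gaussian law $\rho$ and $\eta(x):=\Pr(y=1\mid x)$ lies in $[\alpha,1-\alpha]$. The regularized cross-entropy is
$$E(f)=\int\big[\ell(\eta,f)+\lambda\,a(\eta,f)|\nabla f|^2\big]\,d\rho,\qquad f\in H^1(\rho),\tag{1}$$
where
$$\ell(\eta,u)=\log(1+e^u)-\eta u,\qquad a(\eta,u)=\eta\, w(\sigma(u))+(1-\eta)\,w(\sigma(-u)).$$
Put $M=\sigma^{-1}(1-\alpha)$. The functional need not be convex, so our results cover all of its minimizers.

**Lemma 2.1** (Minimizers and networks). *Minimizers of $E$ exist, are continuous, and satisfy $|f|\le M$. Every minimizing sequence has a subsequence converging in $\rho$-probability to a minimizer. The infimum over ReLU networks with biases equals $\min E$.*

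*Proof.* Clipping to $[-M,M]$ does not increase the penalty. Where $|f|>M$, it lowers the loss by at least $\int_M^{|f|}(\sigma(u)-\sigma(M))\,du$. Clipping therefore changes a minimizing sequence by $o(1)$ in probability. The clipped sequence is bounded in $H^1(\rho)$, so Rellich's theorem and lower semicontinuity apply. Continuity is the regularity theorem of [15] for scalar minimizers with quadratic growth.

Finally, $E$ is $H^1(\rho)$-continuous on $\{|f|\le M\}$. Piecewise linear functions with finitely many pieces are dense in this set, and each is a ReLU network [16]. ∎

We measure robustness at typical inputs. For $\epsilon\in(0,1/2)$, let $\mathrm{rad}(f)$ be the supremum of the $\delta$ such that
$$\rho\Big\{x:\ \sup_{|r|<\delta}|p(x+r)_+-p(x)_+|>\epsilon\Big\}\le\epsilon .$$
Let $\mathcal R_n$ be the infimum of $\mathrm{rad}(f)$ over all admissible distributions on $\mathbb R^n$ and all minimizers of (1).

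## 3 Binary Classification

### 3.1 Robustness under Different Weights

**Theorem 3.1** (A dichotomy). *The following hold with constants $c,C>0$ depending only on $w,\alpha,\epsilon$.*

1. *If $w$ is symmetric, then $\mathcal R_n\ge c\sqrt\lambda$ for all $n$.*
2. *If $w$ is not symmetric, then for all sufficiently small $\alpha,\epsilon$ and all $n\ge2$,*
$$\sqrt\lambda\,e^{-Cn}\le\mathcal R_n\le C\sqrt\lambda\,e^{-cn}.$$

The theorem combines three propositions. The first is the easy one.

**Proposition 3.1** (Symmetric weights). *If $w$ is symmetric, every minimizer is $C/\sqrt\lambda$-Lipschitz, where $C=C(w,\alpha)$.*

**Proposition 3.2** (An exponentially small universal perturbation). *Suppose that $w(q)\ne w(1-q)$ for some $q\in(1/2,1)$. For all sufficiently small $\alpha$ there are $c,C>0$, depending only on $w,q,\alpha$, with the following property. For every $n\ge2$ and $\lambda>0$ there are an admissible distribution, a tolerance $\iota>0$, and a vector $r^*$ with*
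$$|r^*|\le C\sqrt\lambda\,e^{-cn}$$
*such that every $f$ with $E(f)\le\min E+\iota$ satisfies*
$$\Pr\big[\,p(x)_y\ge q\ \text{ and }\ p(x-yr^*)_y\le1-q\,\big]\ge1-5\alpha .$$
*Moreover, $\Pr(y=\operatorname{sign}x_1\mid x)=1-2\alpha$ outside a set of probability at most $2\alpha$.*

**Proposition 3.3** (A matching guarantee). *Let $w$ be any weight. Suppose the covariance eigenvalues of $\rho$ are covered by $N$ intervals of the form $[\omega,2\omega]$. There is $C=C(w,\alpha)$ such that, for every $\epsilon\in(0,1/2)$, every minimizer satisfies*
$$\int\sup_{|r|<\delta}|f(x+r)-f(x)|\,d\rho\le C\epsilon,\qquad \delta=\sqrt\lambda\,(\epsilon/n)^{C}e^{-CN}.$$

The proofs are in Appendices A, B and C, respectively. Part 1 of the theorem follows from Proposition 3.1. The upper bound in Part 2 follows from Proposition 3.2 when $\epsilon<\min(2q-1,1-5\alpha)$. The lower bound follows from Proposition 3.3, used with $N=n$ and a smaller $\epsilon$, and Markov's inequality.

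**Size does not order the regularizers.** For the input-gradient weight, $q$ may be arbitrarily close to $1$. The same is true of $w(p)=\frac12+\theta(1-p)^2$ for any $\theta>0$. Adding an input-gradient term to the cross-Lipschitz penalty thus destroys its dimension-free guarantee, although the penalty becomes larger.

**A repair.** Suppose the label in the penalty is drawn from the model's own prediction. The expected weight is then $p\,w(p)+(1-p)w(1-p)$, which is always symmetric. For the input-gradient it equals $p(1-p)$, which is curvature regularization. This last identity is the classical one between the Fisher information and the Hessian.

### 3.2 Where the Exponential Rate Comes From

The coefficient $a(\eta,f)$ depends on $\eta$ exactly when $w$ is asymmetric. In that case, fine stripes in $\eta$ act like a layered conductor and make the penalty anisotropic, as in the classical theory of laminates [17].

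Informally, the minimizer in the tails of $\rho$ copies its values from the bulk along the gradient lines of $\log\rho$. Anisotropy bends those lines by a small angle. The next lemma shows that a fixed angle can be compounded once per coordinate.

**Lemma 3.1** (Compounding a small angle). *Let $0<s<1/4$, $R_1>0$ and $d\ge1$. There are a form $U(z)=\frac12\sum_{j=1}^d\omega_jz_j^2$ with all $\omega_j\ge1$, a smooth odd Lipschitz function $T$ on $\mathbb R^d$ vanishing near $0$, and a point $z^*$ such that*
$$|\nabla U\cdot\nabla T|\le s|\nabla U|\sqrt{1+|\nabla T|^2}\quad\text{on }\mathbb R^d,\tag{2}$$
$$T(z^*)>R_1,\qquad |z^*|=\frac{4R_1}{s}\Big(1+\frac{s^2}4\Big)^{-(d-1)/2}.$$

Widely separated eigenvalues were used in [18] to lengthen exact gradient curves of quadratics, where the gain is at most of order $\sqrt d$.

One difficulty remains. We have $a(\eta,0)=w(1/2)$ for every $\eta$, so the stripes have no effect on the decision boundary itself. We move the boundary by means of a thin front, which is driven by the confident levels behind it.

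Proposition 3.3 limits all such constructions through the following estimate. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 3.2** (Entropy smoothing with measurable coefficients). *Let $\rho$ and $N$ be as in Proposition 3.3. Let $P_t$ be the Markov semigroup of the form $\int a(x)|\nabla u|^2d\rho$, where $a$ is measurable and $\Lambda^{-1}\le a\le\Lambda$. Let $0<\epsilon<1$, and let $u_0$ be a probability density with respect to $\rho$, bounded above and away from zero. If*
$$W_2(u_0\rho,\rho)\le\delta:=\epsilon^{3/2}\Big(\frac{\epsilon^2}{4n}\Big)^{\Lambda}e^{-\Lambda(14N+2)},$$
*then $\int P_tu_0\log P_tu_0\,d\rho\le\epsilon^2$ for some $t\le\Lambda\epsilon$.*

For $a=1$, a dimension-free estimate of this kind is known [19]. Its proof uses a curvature bound, which is unavailable for measurable $a$.

## 4 Conclusions

We have classified confidence weights by the worst-case robustness of their population minimizers on Gaussian inputs.

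- The Jacobian, cross-Lipschitz and curvature regularizers give a radius independent of the dimension.
- The input-gradient regularizer, like every asymmetric one, gives the radius $e^{-\Theta(n)}$.

These are worst-case statements. The hard inputs are concentrated near a line, and Proposition 3.3 shows that an exponentially small radius requires an exponentially large condition number. The constants in the two exponents are not matched, and the tolerance $\iota$ is not quantified. The positive guarantees concern exact minimizers. Finite samples and multi-class classification remain open.

## Appendix A: Proof of Proposition 3.1

In all appendices we rescale $x$ so that $\lambda=1$. We write $L=\Delta+\nabla\log\rho\cdot\nabla$.

*Proof.* For symmetric $w$, the coefficient $a=a(f)$ does not depend on $\eta$. Let $\Psi'=\sqrt a$, $\Psi(0)=0$ and $u=\Psi(f)$. The penalty becomes $|\nabla u|^2$, so
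$$Lu=\frac{\sigma(f)-\eta}{2\sqrt{a(f)}}.\tag{3}$$
Both $u$ and $Lu$ are bounded in terms of $w,\alpha$. Mehler's formula gives $|\nabla e^{tL}\varphi|\le\|\varphi\|_\infty/\sqrt{2t}$ for every Gaussian $\rho$. Applying this to $u=e^{L}u-\int_0^1e^{tL}Lu\,dt$ bounds $|\nabla u|$, and hence $|\nabla f|$. ∎

## Appendix B: Proof of Lemma 3.1 and Proposition 3.2

### B.1 Proof of Lemma 3.1

Fix a smooth odd $\vartheta$ with $\vartheta=0$ on $[-1,1]$, $0\le\vartheta'\le1$, and $\vartheta(u)=u-2$ for $u\ge3$. Then $|\vartheta-u\vartheta'|\le3$. For $d=1$, take $\omega_1=1$, $z^*=4R_1/s$ and $T(z)=\frac s2\varepsilon\vartheta(z/\varepsilon)$ with $\varepsilon$ small.

Given $(U,T,z^*)$, we add a coordinate $z'$. Let $0<\varepsilon<1/9$ and $\langle z\rangle=\sqrt{1+|z|^2}$, and set
$$\tilde T(z,z')=T\Big(z+\frac s2\,\varepsilon\langle z\rangle\,\vartheta\Big(\frac{z'}{\varepsilon\langle z\rangle}\Big)\frac{z^*}{|z^*|}\Big),\qquad \tilde U=U(z)+\frac\omega2z'^2,$$
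where $\omega=4\max_j\omega_j/(\varepsilon s)$. The function $\tilde T$ is smooth, odd and Lipschitz, and it vanishes near $0$.

Where $|z'|<\varepsilon\langle z\rangle$, we have $\tilde T=T(z)$, so (2) persists. Elsewhere $|\nabla U|\le\frac s4|\nabla\tilde U|$. With $\nabla T$ evaluated at the shifted point,
$$|\nabla_z\tilde T|\ge(1-3\varepsilon)|\nabla T|,\qquad|\partial_{z'}\tilde T|\le\tfrac s2|\nabla T|\le\tfrac{3s}4|\nabla\tilde T|.$$
Thus $|\nabla\tilde U\cdot\nabla\tilde T|\le s|\nabla\tilde U||\nabla\tilde T|$ there.

Finally, take $\tilde z^*=(z^*,\frac s2|z^*|)/(1+s^2/4)$. Its norm is $|z^*|/\sqrt{1+s^2/4}$, and $\tilde T(\tilde z^*)\to T(z^*)>R_1$ as $\varepsilon\to0$. ∎

The rest of this appendix proves Proposition 3.2.

### B.2 Stripes in the Labels

Choose $f_2>\sigma^{-1}(q)$ with $w(\sigma(f_2))\ne w(\sigma(-f_2))$, and put $f_1=f_2+1$. Assume that $\alpha$ is small enough that $\sigma(f_1)\le1-3\alpha$.

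Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. Fix a smooth $\eta_0(t)\in[2\alpha,1-2\alpha]$ with $\eta_0(-t)=1-\eta_0(t)$ and $\eta_0=1-2\alpha$ on $[1,\infty)$. Define
$$\bar a=a(\eta_0(t),u),\qquad b=\alpha\big[w(\sigma(u))-w(\sigma(-u))\big],$$
so that $|b|\le\bar a/2$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth and compactly supported, and let $\mathbf e$ be a smooth unit vector field near its support. Put
$$A(x,u)=\bar a\,(I-\gamma\,\mathbf e\mathbf e^T),\qquad\gamma=\chi^2b^2/\bar a^2\le1/4,$$
$$\bar E(f)=\int\big[\ell(\eta_0,f)+A(x,f)\nabla f\cdot\nabla f\big]\,d\rho .$$
Lemma 2.1 holds for $\bar E$ with the same proof.

**Lemma B.1** (Lamination). *Fix a Gaussian $\rho$ and a metric for convergence in $\rho$-probability. For each $\varepsilon>0$ there are $\iota>0$ and a measurable $\eta$ with $|\eta-\eta_0|\le\alpha\chi$ such that every $f$ with $E(f)\le\min E+\iota$ is within $\varepsilon$ of a minimizer of $\bar E$.*

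*Proof.* Freeze $\mathbf e$ on each cube of a fine grid. As the mesh tends to zero, the resulting matrices converge to $A$ uniformly for $|u|\le M$. The corresponding minimizers therefore form minimizing sequences for $\bar E$. It thus suffices to treat $\mathbf e$ that is constant on each cube.

Let $s_h=\operatorname{sign}\sin(\mathbf e\cdot x/h)$ and $\eta_h=\eta_0+\alpha\chi s_h$. The corresponding functional $E_h$ has coefficient $\bar a+\chi bs_h$. As $h\to0$, we have $s_h\to0$ weakly-$*$.

*Upper bound.* Let $f\in H^1(\rho)$ be bounded, and let $\varphi$ be smooth and compactly supported in the union of the open cubes. Let $Z$ be a periodic primitive of $\operatorname{sign}\sin$. Along $f+hZ(\mathbf e\cdot x/h)\varphi$, the loss converges and the penalty tends to
$$\int\big[\bar a|\nabla f|^2+2\chi b\,\varphi\,\mathbf e\cdot\nabla f+\bar a\varphi^2\big]d\rho .$$
Letting $\varphi\to-\chi b\,(\mathbf e\cdot\nabla f)/\bar a$ in $L^2(\rho)$ gives $\limsup\min E_h\le\min\bar E$.

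*Lower bound.* Suppose $E_h(f_h)\le\min E_h+h$. After clipping and passing to a subsequence, $f_h\to f$ weakly in $H^1(\rho)$ and strongly in $L^2(\rho)$. The loss terms then converge.

Take smooth fields $j_0,j_1$ compactly supported in the open cubes, with $j_1\perp\mathbf e$. For $j=j_0+s_hj_1$ we have $\operatorname{div}(\rho j)=\operatorname{div}(\rho j_0)+s_h\operatorname{div}(\rho j_1)$. Use $a|\nabla f_h|^2\ge2j\cdot\nabla f_h-|j|^2/a$ and integrate by parts. The lower limit of the penalty is then at least
$$\int\Big[2j_0\cdot\nabla f-\frac12\sum_\pm\frac{|j_0\pm j_1|^2}{\bar a\pm\chi b}\Big]d\rho .$$
Let $j_0\to A\nabla f$ and $j_1\to\chi b\,(I-\mathbf e\mathbf e^T)\nabla f$ in $L^2(\rho)$. The integral tends to $\int A\nabla f\cdot\nabla f\,d\rho$.

Hence every such limit $f$ minimizes $\bar E$. We may therefore take $\eta=\eta_h$ and $\iota=h$ for small $h$. ∎

We will use
$$\rho\propto\exp\big(-t^2/(2\varsigma^2)-\beta U(z)\big),\qquad\varsigma\ge1,$$
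where $U$ comes from Lemma 3.1. The large parameter $\beta$ is chosen after everything else in $\bar E$.

Bounded scalar minimizers of a smooth, uniformly elliptic functional that is quadratic in the gradient are smooth [15], [20]. Every minimizer $f$ of $\bar E$ thus satisfies
$$\mathcal M[f]:=A:D^2f+\tfrac12A_u\nabla f\cdot\nabla f+(\operatorname{div}_xA+A\nabla\log\rho)\cdot\nabla f-\tfrac12(\sigma(f)-\eta_0)=0,\tag{4}$$
with coefficients evaluated at $(x,f(x))$.

### B.3 Confidence near the Axis

**Lemma B.2.** *There is $T_0=T_0(w,q,\alpha)\ge1$ with the following property. Suppose $U_0>0$ and $\chi=0$ on $\{U\le2U_0\}$. Then, for large $\beta$, every minimizer of $\bar E$ satisfies $f\ge f_2$ on $\{t\ge T_0,\ U\le U_0\}$.*

*Proof.* On $\Omega=\{t>1,\ U<2U_0\}$ we have $A=a(1-2\alpha,u)I$. Let $\Psi'=\sqrt{a(1-2\alpha,\cdot)}$. As in (3), there is $c_1=c_1(w,\alpha)>0$ such that $L\Psi(f)\le-c_1$ at all points of $\Omega$ where $f\le f_1$.

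Put $Q=\Psi(f_1)-\Psi(-M)$, $\theta=\min(1,c_1/(6Q))$ and $Y=(U/U_0-1)_+$. For $\varepsilon>0$, consider
$$v=\Psi(f_1)-Qt^{-\theta}-QY^3-\varepsilon\log t .$$
On $\Omega$ we have $Lt^{-\theta}\le3\theta$ and $L\log t\le0$. Since $|\nabla U|^2\ge2U$, we also have $L(Y^3)\le CY-c\beta Y^2\le C'/\beta$. So $Lv>-c_1$ for large $\beta$.

On $\partial\Omega$, and for large $t$, we have $v\le\Psi(-M)\le\Psi(f)$. At a negative interior minimum of $\Psi(f)-v$ we would have both $f<f_1$ and $L\Psi(f)\ge Lv>-c_1$, which is impossible. Letting $\varepsilon\to0$ gives $\Psi(f)\ge\Psi(f_1)-Qt^{-\theta}$ for $t\ge1$ and $U\le U_0$. Choose $T_0$ with $QT_0^{-\theta}\le\Psi(f_1)-\Psi(f_2)$. ∎

### B.4 Choice of the Constants

All constants in this subsection depend only on $w,q,\alpha$. For $|u|\le M+1$ we have $c_0I\le A\le C_0I$ and $\|A_u\|\le C_0$, whatever $\chi$ and $\mathbf e$ are. Since $b(f_2)\neq0$, there are $\gamma_0\in(0,1/4]$ and $\delta_0>0$ such that $\gamma\ge\gamma_0$ whenever $\chi=1$ and $|u-f_2|\le\delta_0$.

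Define $K$ by $\delta_0(Kc_0-C_0)=2C_0$, and put
$$\kappa=\frac{c_0\gamma_0}{40C_0},\qquad s=\frac\kappa4e^{-2KM},\qquad G(u)=\kappa(f_2-u)e^{K(u-f_2)}.$$
For a unit vector $\mathbf k$, let $\mathcal V=(A\mathbf k\cdot\mathbf k)G'+\frac12(A_u\mathbf k\cdot\mathbf k)G$. On $[-M,f_2]$,
$$\mathcal V\ge\kappa e^{K(u-f_2)}\big[(f_2-u)(Kc_0-C_0)-C_0\big].$$
Consequently,
$$\mathcal V\ge-\kappa C_0\ \text{ on }[-M,f_2],\qquad\mathcal V\ge4C_0s\ \text{ on }[-M,f_2-\delta_0].\tag{5}$$

Choose $\varsigma$ and then $R$ so that $\Pr(T_0\le|t|\le R)\ge1-\alpha$. Apply Lemma 3.1 with this $s$, with $d=n-1$, and with $R_1=R+T_0+4$. The vector $r^*=(0,z^*)$ has norm at most $Ce^{-cn}$, as required.

### B.5 The Front and the Direction of the Stripes

From here on, constants may depend on $n$, but not on $\beta$. Make three choices.

- Take $U_0>0$ so small that $T=0$ near $\{U\le3U_0\}$ and $|\nabla\tanh(U/U_0)|\ge1$ on $\{U_0\le U\le3U_0\}$.
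- Take $B$ with $B\sqrt{2U_0}\ge2\operatorname{Lip}(T)+2$.
- Take a smooth, convex, nondecreasing $\psi$ that vanishes on $(-\infty,R+BU(z^*)+1]$ and is superlinear at $+\infty$.

Set
$$S=t-T_0-1+T(z)-\tanh(U/U_0)-\psi(t+BU),\qquad\mathcal K=\{U\ge U_0,\ S\ge-1\}.$$
With $t'=t+BU$ we have $S\le t'-\psi(t')+T-BU$, so $\mathcal K$ is compact.

On $\mathcal K$, let $\mathbf m=(0,\nabla U)/|\nabla U|$. Then
$$\nabla S=(1-\psi',\nabla T)-\mu\,\mathbf m,\qquad\mu=|\nabla\tanh(U/U_0)|+B\psi'|\nabla U|.$$
If $\psi'\ge1/2$, then $\mu>\operatorname{Lip}(T)$ and $\mathbf m\cdot\nabla S<0$. If $\psi'<1/2$, then $\nabla S\ne0$, and (2) gives
$$\mathbf m\cdot\nabla S\le2s(|\nabla S|+\mu)-\mu\le2s|\nabla S|.$$
Where $U\le3U_0$, we have $\nabla T=0$ and $\mu\ge1+\psi'$. So $\mathbf k=\nabla S/|\nabla S|$ is well defined on $\mathcal K$, and $\varrho:=\mathbf m\cdot\mathbf k$ satisfies
$$\varrho\le2s\ \text{ on }\mathcal K,\qquad\varrho\le-1/\sqrt2\ \text{ on }\mathcal K\cap\{U\le3U_0\}.\tag{6}$$

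Choose $\chi=1$ on $\mathcal K\cap\{U\ge3U_0\}$, supported in the open set $\{U>2U_0,\ \nabla S\ne0,\ t+T>0\}$. On that set let
$$\mathbf e=\frac{\mathbf m+\mathbf k/2}{|\mathbf m+\mathbf k/2|}.$$
Since $T$ is odd, the set is disjoint from its reflection through the origin. We extend $\chi$ and $\mathbf e$ evenly. Then $\bar E$ is invariant under $f(x)\mapsto-f(-x)$.

Now consider
$$\mathcal D:=-A\mathbf m\cdot\mathbf k=\bar a\big[-\varrho+\gamma(\mathbf e\cdot\mathbf m)(\mathbf e\cdot\mathbf k)\big].$$
If $\varrho\le-1/3$, then $\mathcal D\ge c_0/12$. Otherwise $\chi=1$ by (6), and
$$(\mathbf e\cdot\mathbf m)(\mathbf e\cdot\mathbf k)=\frac{(1+\varrho/2)(\varrho+1/2)}{5/4+\varrho}\ge\frac1{20}.$$
In both cases $\mathcal D\ge-2C_0s$, and $\mathcal D\ge2\kappa C_0-2C_0s$ when $|u-f_2|\le\delta_0$. Together with (5), this yields
$$\mathcal V+\mathcal D\ge2C_0s\qquad\text{for all }x\in\mathcal K,\ u\in[-M,f_2].\tag{7}$$

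### B.6 A Sliding Barrier

Let $\Phi'=G(\Phi)$ with $\Phi(0)=0$. Then $\Phi$ increases from $-\infty$ to $f_2$, and $\Phi'$ decays exponentially at $+\infty$. For $0\le\tau\le1+\max_{\mathcal K}S$, define on $\mathcal K$
$$v_\tau=\Phi(\xi)-\frac U{\sqrt\beta},\qquad\xi=\beta\frac{|\nabla U|}{|\nabla S|}(S-\tau).$$

We claim that, for large $\beta$, we have $\mathcal M[v_\tau]>0$ wherever $v_\tau\ge-M$. At such points $\xi\ge-C$. Also $\nabla\xi=\beta|\nabla U|\mathbf k+O(|\xi|)$ and $|\xi|+|D^2\xi|=O(\beta)$. Substituting in (4), and using $\Phi''=G'(\Phi)\Phi'$, gives
$$\begin{aligned}\mathcal M[v_\tau]={}&\beta^2|\nabla U|^2\Phi'(\xi)\big(\mathcal V+\mathcal D+O(\beta^{-1/2})\big)+\sqrt\beta\,|\nabla U|^2A\mathbf m\cdot\mathbf m\\&+O\big(\beta(1+|\xi|)\Phi'(\xi)\big)+O(1),\end{aligned}$$
uniformly in $\tau$, with $\mathcal V$ and $\mathcal D$ evaluated at $u=\Phi(\xi)$.

By (7), the first term is at least $c\beta^2\Phi'$. It absorbs the third when $\xi\le\sqrt\beta$. When $\xi>\sqrt\beta$, the third term is $o(1)$. The second term is at least $c\sqrt\beta$ and absorbs what remains. This proves the claim.

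We now use the sliding method [21]. Let $f$ be any minimizer of $\bar E$. For large $\beta$, we have $v_\tau<-M$ wherever $S-\tau\le-1$. On the part of $\partial\mathcal K$ where $U=U_0$, we have $t\ge T_0$, so $f\ge f_2>v_\tau$ by Lemma B.2. Thus $v_\tau<f$ on $\partial\mathcal K$ for every $\tau$, and on all of $\mathcal K$ for the largest $\tau$.

Decrease $\tau$. A first point of contact would be interior, with $v_\tau=f$, $\nabla v_\tau=\nabla f$ and $D^2v_\tau\le D^2f$. This would give $\mathcal M[v_\tau]\le\mathcal M[f]=0$, contrary to the claim. Hence $f>v_0$ on $\mathcal K$.

### B.7 Conclusion of the Proof

For $|t|\le R$ we have $S(t,z^*)>2$, and $U(z^*)>3U_0$ because $T(z^*)\ne0$. So $v_0\to f_2$ uniformly on a fixed neighborhood of $[-R,R]\times\{z^*\}$ as $\beta\to\infty$. Meanwhile $z\to0$ in probability.

Fix $f_3\in(\sigma^{-1}(q),f_2)$ and take $\beta$ large. By Lemma B.2 and the reflection symmetry, there is a set of probability at least $1-2\alpha$ on which $|t|\ge T_0$, $U\le U_0$, and every minimizer of $\bar E$ satisfies
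$$\operatorname{sign}(t)f(x)\ge f_3,\qquad f(x+r^*)\ge f_3,\qquad f(x-r^*)\le-f_3 .$$

The laws of $x\pm r^*$ are absolutely continuous with respect to $\rho$. Lemma B.1, with $\varepsilon$ small enough, therefore transfers these inequalities to every $\iota$-optimal $f$ for $E$. In the transfer, $f_3$ is replaced by $\sigma^{-1}(q)$ and at most $\alpha$ of probability is lost.

The resulting $\eta$ is admissible. On the set above $\eta=\eta_0$, so $y=\operatorname{sign}t$ there with conditional probability $1-2\alpha$. The total failure probability is at most $5\alpha$. ∎

## Appendix C: Proof of Lemma 3.2 and Proposition 3.3

For a probability measure $\mu=u\rho$, write
$$\mathcal H=\int u\log u\,d\rho,\qquad\mathcal I=\int\frac{|\nabla u|^2}u\,d\rho,\qquad W=W_2(\mu,\rho).$$
We call the eigenvalues of the inverse covariance *precisions*. We use three known inequalities.

- *Logarithmic Sobolev* [22]: $\mathcal H\le\mathcal I/(2\omega)$ if all precisions are at least $\omega$.
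- *HWI* [23]: $\mathcal H\le W\sqrt{\mathcal I}$.
- *Dimensional HWI* [24]: for densities $\mu,\mu'$ on $\mathbb R^d$ with finite second moments and finite differential entropies $h$,
$$h(\mu')-h(\mu)\le d\log\Big(1+\frac{W_2(\mu,\mu')\,\|\nabla\log\mu\|_{L^2(\mu)}}d\Big).$$

### C.1 Splitting the Spectrum

For $\tau>0$, let $\omega(\tau)$ be the least precision exceeding $\tau$, or $\infty$ if there is none. We claim that
$$\mathcal H\le\frac{\mathcal I}{2\omega(\tau)}+3\tau W^2+n+n\log\Big(1+\frac{W\sqrt{\mathcal I}}n\Big).\tag{8}$$

Let $\hat\mu$ and $\hat\rho\propto e^{-\hat U}$ be the marginals on the eigendirections with precision at most $\tau$. By the chain rule for entropy and the logarithmic Sobolev inequality in the other directions,
$$\mathcal H\le\mathcal I/(2\omega(\tau))+\mathcal H(\hat\mu\,|\,\hat\rho).$$
Passing to marginals increases neither $W$ nor $\mathcal I$. Since $\nabla\hat U$ is $\tau$-Lipschitz, $\|\nabla\hat U\|_{L^2(\hat\mu)}\le\Gamma:=\sqrt{n\tau}+\tau W$.

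Convexity gives $\int\hat U\,d(\hat\mu-\hat\rho)\le\Gamma W$. Since $d\log(1+c/d)$ increases with $d$, the dimensional HWI inequality gives
$$h(\hat\rho)-h(\hat\mu)\le n\log\Big(1+\frac{W(\sqrt{\mathcal I}+\Gamma)}n\Big)\le n\log\Big(1+\frac{W\sqrt{\mathcal I}}n\Big)+\Gamma W .$$
The two left-hand sides add up to $\mathcal H(\hat\mu\,|\,\hat\rho)$. As $2\Gamma W\le n+3\tau W^2$, this proves (8).

### C.2 Proof of Lemma 3.2

Following Otto and Villani [23], we compare the distance traveled with the entropy dissipated. Let $u_t=P_tu_0$, which stays bounded above and away from zero. For $t>0$,
$$-\mathcal H'=\int a\frac{|\nabla u_t|^2}{u_t}\,d\rho\ge\mathcal I/\Lambda .$$
The measures $u_t\rho$ solve the continuity equation with velocity $-a\nabla\log u_t$. Their $W_2$-speed is at most the $L^2(u_t\rho)$ norm of this velocity [25, Theorem 8.3.1]. Therefore
$$W\le D(t):=\delta+\int_0^t\sqrt{-\Lambda\mathcal H'},\qquad(\log D)'\le\Lambda\frac{-\mathcal H'}{D\sqrt{\mathcal I}}.\tag{9}$$

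*While $\mathcal H\ge4n$.* Use (8) with $\tau=\mathcal H/(12D^2)$. Its two middle terms sum to at most $\mathcal H/2$. Hence
$$\mathcal I\ge\omega(\tau)\mathcal H/2\qquad\text{or}\qquad D\sqrt{\mathcal I}\ge n\big(e^{\mathcal H/(4n)}-1\big).$$
The function $\tau(t)$ decreases, and $-\mathcal H'/\mathcal H\le-\tau'/\tau$. So (9) gives
$$\frac{(\log D)'}\Lambda\le\sqrt{\frac{24\tau}{\omega(\tau)}}\cdot\frac{-\tau'}\tau+\frac{-\mathcal H'}{n(e^{\mathcal H/(4n)}-1)}.$$
If $\omega(\tau)\in[\omega,2\omega]$, then $\tau<2\omega$. Each of the $N$ intervals thus contributes at most $\int_0^{2\omega}\sqrt{24/(\omega\tau)}\,d\tau<14$ to the time integral of the first term. The second term integrates to at most $4\int_1^\infty(e^v-1)^{-1}dv<2$.

*While $\epsilon^2\le\mathcal H\le4n$.* The HWI inequality and (9) give $(\log D)'\le-\Lambda\mathcal H'/\mathcal H$. This integrates to at most $\Lambda\log(4n/\epsilon^2)$.

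By the choice of $\delta$, we have $D\le\epsilon^{3/2}$ as long as $\mathcal H\ge\epsilon^2$. During that time HWI gives $-\mathcal H'\ge\mathcal H^2/(\Lambda\epsilon^3)$. So $\mathcal H\le\epsilon^2$ by time $\Lambda\epsilon$. ∎

### C.3 Proof of Proposition 3.3

Let $f$ be a minimizer and set $a(x)=a(\eta(x),f(x))$. Since $|f|\le M$, we have $\Lambda^{-1}\le a\le\Lambda$ for some $\Lambda=\Lambda(w,\alpha)$. For bounded $\varphi\in H^1(\rho)$, the first variation is
$$\int\big[2a\nabla f\cdot\nabla\varphi+\big(a_u|\nabla f|^2+\sigma(f)-\eta\big)\varphi\big]d\rho=0 .$$
Choose $K=K(w,\alpha)\ge1$ with $2Ka\ge|a_u|$, and let $F=e^{\pm Kf}$. Testing with $\pm F\varphi$, for $\varphi\ge0$, makes the terms in $|\nabla f|^2$ nonnegative. Thus
$$\int a\nabla F\cdot\nabla\varphi\,d\rho\le C\int\varphi\,d\rho .$$
Taking $\varphi=P_tu_0$ gives $\frac d{dt}\int FP_tu_0\,d\rho\ge-C$. For any $u_0$ as in Lemma 3.2, that lemma and Pinsker's inequality now yield
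$$\int Fu_0\,d\rho\le\int F\,d\rho+C\epsilon .\tag{10}$$

Take finitely many vectors $r_i$ with $|r_i|<\delta$, including $0$. Move each $x$ in a large ball to a point $x+r_i$ that maximizes $F$, and leave other points fixed. The image of $\rho$ has a bounded density with respect to $\rho$ and is within $\delta$ of $\rho$ in $W_2$. After mixing in an arbitrarily small amount of $\rho$, it satisfies (10).

Let the ball exhaust $\mathbb R^n$ and let the $r_i$ become dense. By continuity of $F$ and monotone convergence,
$$\int\Big[\sup_{|r|<\delta}F(x+r)-F(x)\Big]d\rho\le C\epsilon .$$
Using both signs in $F=e^{\pm Kf}$, together with $|f|\le M$, gives the stated bound on $f$. Finally, the $\delta$ of Lemma 3.2 is at least $(\epsilon/n)^Ce^{-CN}$ for large $C$. ∎
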